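\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\hT}{\widehat\Theta}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\fn}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\opn}[1]{\lVert #1\rVert_{\mathrm{op}}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{Heavy-tailed Low-rank Matrix Bandits:\\ Optimal Regret at Every Signal Strength\\ and the Price of an Unknown Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

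\begin{document}
\maketitle

\begin{abstract}
In a low-rank matrix bandit with heavy-tailed rewards, the mean reward of an arm is its inner product with an unknown $d\times d$ matrix of rank $r$, and the noise has only a finite moment of order $1+\delta$. Kang, Hsieh and Lee introduced this problem. They left open the optimal dependence on $d$ and $r$, and whether the optimal order in the horizon $T$ survives when $r$ is unknown. We answer both questions under their exploration assumption, for arm sets that may depend on the past. We determine the minimax regret, up to logarithmic factors, as a function of $d,r,T,\delta$ and the smallest nonzero singular value $\lambda$. For $\delta<1$ and long horizons it is $(dr)^{\frac{1+3\delta}{2+2\delta}}T^{\frac1{1+\delta}}$, which is sublinear in $d$, whereas the earlier upper bound grows like $d^{3/2}$. An intermediate phase of order $(T/\lambda)^{\frac{1+\delta}{1+3\delta}}$ also turns out to be unavoidable. Our anytime algorithm TULIP attains the long-horizon rate without knowing $r$ or $\lambda$. It also has regret of order $T^{\frac1{1+\delta}}$ uniformly over all parameter matrices, with a dimension factor that no algorithm with the same long-horizon rate can improve.
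\end{abstract}

\section{Introduction}\label{sec:intro}

Contextual bandits model sequential decisions in which every action comes with side information. When this information describes a pair, such as a user and a product, it is naturally a matrix, and the unknown interaction often has low rank. This leads to the low-rank matrix bandit~\cite{jun,lu}. In round $t$ the agent selects $X_t$ from a set $\X_t\subseteq\R^{d\times d}$ and receives $\inp{X_t}{\Theta^*}$ plus noise, where $\Theta^*$ has rank $r$ and its $r$-th singular value is at least $\lambda$.

Most of the literature takes the noise to be sub-Gaussian, which describes payoffs such as financial returns poorly. Kang, Hsieh and Lee~\cite{khl} therefore introduced the heavy-tailed version, LowHTR, in which only a moment of order $1+\delta$ is bounded, with $\delta\in(0,1]$. Given $r$, $\lambda$ and a well-conditioned exploration distribution, their algorithm LOTUS has regret
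\begin{equation}\label{eq:lotus}
\tilde O\Big(d^{\frac32}r^{\frac12}T^{\frac1{1+\delta}}+d^{\frac{2+4\delta}{1+3\delta}}\big(rT/\lambda^2\big)^{\frac{1+\delta}{1+3\delta}}\Big).
\end{equation}
Their lower bound is $\Omega((dr)^{\frac\delta{1+\delta}}T^{\frac1{1+\delta}})$, which leaves a gap of at least a factor $d$. When $r$ is unknown, their upper bound deteriorates to order $T^{\frac{1+\delta}{1+2\delta}}$. They leave both gaps open.

We close both. Put $\alpha=\delta/(1+\delta)\in(0,\frac12]$ and define
\begin{equation}\label{eq:terms}
A=(dr)^{\frac12+\alpha}\,T^{1-\alpha},\qquad
F_k=d\,(dk)^{\alpha}\,T^{1-\alpha},\qquad
G_k=\Big(\frac{d^{2+2\alpha}\,k^{2\alpha-\frac12}\,T}{\lambda}\Big)^{\frac1{1+2\alpha}}.
\end{equation}
Our main result is that the minimax regret equals, up to logarithmic factors,
\begin{equation}\label{eq:psi}
\Psi=\min\Big\{T,\;A+\max_{1\le k\le r}\min\{F_k,G_k\}\Big\}.
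\end{equation}
The term $A$ is the cost of a linear bandit on the tangent space of the rank-$r$ matrices. The part of $\Theta^*$ outside an estimated tangent space can be handled in two ways. A rank-$k$ piece of it can be learned from near-optimal arms, at cost $F_k$, or made negligible by exploration, at cost $G_k$.

Our contributions are as follows. (1) We construct a trace regression estimator whose error in the top $k$ singular directions grows like $k^\alpha$, for all $k$ at once. This replaces the factor $\sqrt r$ in~\cite{khl} by $r^\alpha$ (Theorem~\ref{thm:est}). (2) For known $r$ and $\lambda$, we give an explicit algorithm that improves both terms of~\eqref{eq:lotus}, and we prove that $\tilde O(\Psi)$ is attainable in every regime (Theorems~\ref{thm:known} and~\ref{thm:upper}). (3) We prove a matching lower bound (Theorem~\ref{thm:lower}). It shows in particular that the exponents of $d$ and $T$ in the second term of~\eqref{eq:lotus} are intrinsic to the problem. (4) For unknown $r$, $\lambda$ and $T$, our algorithm TULIP matches the explicit algorithm up to an additive term that is only polylogarithmic in $T$. Its regret has order $T^{1/(1+\delta)}$ for every $\Theta^*$, and we show that its trade-off between these two guarantees is optimal (Theorems~\ref{thm:tulip} and~\ref{thm:price}).

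\textbf{Notations:} We identify matrices with vectors in $\R^{d^2}$ and write $\|x\|_V^2=x^\top Vx$. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, extended by zeros, and $[M]_k$ is a best rank-$k$ approximation. We set
\[
\|M\|_{(k)}=\fn{[M]_k}=\max\{\inp BM:\operatorname{rank}B\le k,\ \fn B\le1\}.
\]
The map $\clip_\tau$ projects $\R$ onto $[-\tau,\tau]$, and $q=1/\alpha\ge2$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants, and $\tilde O$ also hides powers of $\log(2dT)$. These constants and powers may depend on $\delta$ and on the constant $\kappa$ below.

\section{Related Work}

\paragraph{Heavy-tailed Bandits} Bubeck, Cesa-Bianchi and Lugosi~\cite{bcl} treated finitely many arms, using robust mean estimators for upper bounds and rare large rewards for lower bounds. For linear bandits in dimension $D$, truncation was used by Medina and Yang~\cite{my}, and Shao et al.~\cite{shao} obtained $\tilde O(DT^{1-\alpha})$. Tani and Futami~\cite{tani} recently added robustness to corruption. For a fixed arm set and independent noise, Tajdini, Scarlett and Jamieson~\cite{tsj} proved the bounds $\tilde O(D^{1/2+\alpha}T^{1-\alpha})$ and $\Omega(D^{2\alpha}T^{1-\alpha})$. With $D=d^2$ their upper bound has the factor $d^{1+2\alpha}$, the square of our long-horizon factor at constant rank.

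\paragraph{Low-rank Matrix Bandits} Jun et al.~\cite{jun} proposed to estimate the singular subspaces first and then to run a linear bandit that strongly penalizes their complement. This two-stage design underlies~\cite{lu,khl22,jzj,khl}, and we use it too. For sub-Gaussian noise, Lu, Meisami and Tewari~\cite{lu} proved the bounds $\tilde O(\sqrt{d^3rT})$ and $\Omega(dr\sqrt T)$ and conjectured that the former is tight. On special fixed arm sets such as spheres, adaptive methods do better~\cite{huang,lh}.

\paragraph{Robust Matrix Recovery} Trace regression with finite variance or higher moments is studied in~\cite{fwz,ysz}, and~\cite{khl} extends the Huber estimator to $\delta<1$. Our estimator starts from covariance-normalized one-sample estimates, as in~\cite{jzj}, and from truncated responses, as in~\cite{fwz}. It then combines many truncation levels, one for each dyadic rank.

\section{Preliminaries}\label{sec:prelim}

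In round $t$ the agent sees a compact arm set $\X_t\subseteq\R^{d\times d}$, pulls $X_t\in\X_t$, and observes
\begin{equation}\label{eq:model}
y_t=\inp{X_t}{\Theta^*}+\eta_t,\qquad \E(\eta_t\mid\F_t)=0,\qquad \E(|\eta_t|^{1+\delta}\mid\F_t)\le1 .
\end{equation}
Here $d\ge2$, and $\F_t$ contains everything that precedes $y_t$, including $X_t$. As in the standard linear bandit model~\cite{aps}, both $\X_t$ and the law of $\eta_t$ may depend on earlier arms and rewards. The regret is $R_T=\sum_{t\le T}\max_{X\in\X_t}\inp{X-X_t}{\Theta^*}$. We use the two assumptions of~\cite{khl}, normalized to unit scale.

\begin{assumption}\label{as:explore}
In every round the agent can draw an arm of $\X_t$ whose conditional law $\mathcal D_t$, given the past, has a known second-moment matrix $\Sigma_t$. Moreover, $\Sigma_t\succeq I/(\kappa d^2)$, and for $X\sim\mathcal D_t$ and every $B$, the variable $\inp BX$ has sub-Gaussian norm at most $\kappa\fn B/d$.
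\end{assumption}

\begin{assumption}\label{as:bound}
$\fn{\Theta^*}\le1$, and $\fn X\le1$ for all arms.
\end{assumption}

We fix $\kappa$ to be a sufficiently large constant. To \emph{explore} means to pull such a random arm. The randomness may come from the agent, or from $\X_t$ itself when its arms are drawn independently. As for LOTUS, the distributions $\mathcal D_t$ are an input to the algorithm.

An \emph{instance} is a matrix $\Theta^*$ together with rules for the arm sets and the noise that satisfy~\eqref{eq:model} and both assumptions. Let $\mathcal P(r,\lambda)$ be the class of instances with $\operatorname{rank}\Theta^*=r$ and $\sigma_r(\Theta^*)\ge\lambda$. The minimax regret is
\[
R^*=\inf_{\text{policies}}\ \sup_{\mathcal P(r,\lambda)}\E R_T .
\]
Since $\E(|y_t|^{1+\delta}\mid\F_t)\le4$, for every $\tau>0$ we have
\begin{equation}\label{eq:clip}
\big|\E(\clip_\tau y_t-y_t\mid\F_t)\big|\le4\tau^{-\delta},\qquad \E\big((\clip_\tau y_t)^2\mid\F_t\big)\le4\tau^{1-\delta}.
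\end{equation}

\section{Methods}\label{sec:methods}

We first present the estimator and then the bandit algorithms. Throughout, $C_1,\dots,C_4\ge1$ are sufficiently large constants. The proofs are in the appendix.

\subsection{Low-rank Matrix Estimation}

The bias caused by truncation can be concentrated in one singular direction, while the noise that remains can be spread over all of them. We therefore truncate lightly for the leading directions and heavily for the rest. Given $n$ exploration rounds and a confidence parameter $L\ge\log(2d)$, let $J=\lfloor\log_2d\rfloor$. For $0\le j\le J$ put
\[
\tau_j=\Big(\frac n{2^jdL}\Big)^{\frac1{1+\delta}},\qquad M_j=\frac1n\sum_{t=1}^n\clip_{\tau_j}(y_t)\,\Sigma_t^{-1}X_t .
\]
Our estimator, which does not use the rank, is
\begin{equation}\label{eq:est}
\hT=M_J+\sum_{j=0}^{J-1}\,[M_j-M_{j+1}]_{2^j}.
\end{equation}

\begin{theorem}\label{thm:est}
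Let $\epsilon_n=C_1L^2\,d\,(d/n)^\alpha$. With probability at least $1-e^{-L}$, for all $k\le d$,
\[
\|\hT-\Theta^*\|_{(k)}\le\epsilon_nk^\alpha,\qquad\text{and hence}\qquad\sigma_k(\hT-\Theta^*)\le\epsilon_nk^{\alpha-\frac12}.
\]
\end{theorem}

If $\Theta^*$ has rank $r$, then $\fn{[\hT]_r-\Theta^*}\le2\|\hT-\Theta^*\|_{(2r)}=\tilde O(d(dr/n)^\alpha)$. The corresponding bound in~\cite{khl} is of order $d\sqrt r\,(d/n)^\alpha$.

Let $\widehat U_\perp,\widehat V_\perp$ contain the last $d-r$ left and right singular vectors of $\hT$. The estimated tangent space and the block of $\Theta^*$ normal to it are
\begin{equation}\label{eq:tangent}
\T=\{M:\widehat U_\perp^\top M\widehat V_\perp=0\},\qquad N=\widehat U_\perp^\top\Theta^*\widehat V_\perp .
\end{equation}
Note that $\dim\T\le2dr$ and that the distance from $\Theta^*$ to $\T$ is $\fn N$. The next lemma controls the whole spectrum of $N$. It needs neither a small estimation error nor a bounded condition number.

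\begin{lemma}\label{lem:normal}
Suppose $\Theta^*$ has rank $r$ and $\sigma_r(\Theta^*)\ge\lambda$. For any matrix $\hT$, we have $\operatorname{rank}N\le r$ and $\sigma_{4j-3}(N)\le8\,\sigma_j(\hT-\Theta^*)^2/\lambda$ for all $j\ge1$. Consequently, on the event of Theorem~\ref{thm:est}, for $0\le k<r$,
\begin{equation}\label{eq:tail}
n\ge\max_{k<i\le r}G_i\quad\Longrightarrow\quad\fn{N-[N]_k}\le C_2L^5\,n/T .
\end{equation}
\end{lemma}

\subsection{The Rank $r$ is Known}

The second stage uses a weighted ridge regression on clipped rewards, which we denote by $\textsc{Ridge}(\T,\zeta,H)$. Its inputs are a subspace $\T$ of dimension $m\ge1$, a tolerance $\zeta$ and a sample budget $H$. Let $P_\perp$ be the projection onto $\T^\perp$, take $L\ge\log(2dH)$, and set
\[
\tau=(H/m)^{\frac1{1+\delta}},\qquad V_0=I+\tfrac HmP_\perp,\qquad \beta=C_3L\,m^\alpha H^{\frac12-\alpha}+\zeta\sqrt{H/m}.
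\]
Start from $\hat\theta_0=0$. On receiving the $t$-th observation $(x_t,y_t)$, update
\[
v_t=\min\Big\{1,\frac{m/\sqrt H}{\|x_t\|_{V_{t-1}^{-1}}}\Big\},\quad V_t=V_{t-1}+v_tx_tx_t^\top,\quad\hat\theta_t=V_t^{-1}\sum_{s\le t}v_s\clip_\tau(y_s)\,x_s .
\]
The \emph{width} of an arm is $w_t(x)=\beta\|x\|_{V_t^{-1}}$, and its upper and lower \emph{indices} are $\inp x{\hat\theta_t}\pm w_t(x)$. The penalty on $\T^\perp$ is that of~\cite{jun}, and the weights are those of He et al.~\cite{he}.

\begin{theorem}\label{thm:ridge}
Suppose $\textsc{Ridge}(\T,\zeta,H)$ receives at most $H$ observations, each selected before its reward is seen. Then always
\begin{equation}\label{eq:widths}
\sum_tw_{t-1}(x_t)\le C_4L^2\big(m^{\frac12+\alpha}H^{1-\alpha}+\zeta H\big).
\end{equation}
If $\fn{P_\perp\Theta^*}\le\zeta$, then with probability at least $1-e^{-L}$ we have $|\inp x{\hat\theta_t-\Theta^*}|\le w_t(x)$ for all $t$ and $x$. On this event, maximizing the upper index gives regret at most twice~\eqref{eq:widths}.
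\end{theorem}

The ambient dimension appears here only through $L$. In contrast, the second stage of LOTUS truncates each of the $d^2$ coordinates separately and pays a factor $d$ for it. Write
\[
\bar G=\bar G(r,\lambda,T)=\max_{k\le r}G_k=d^{\frac{2+4\delta}{1+3\delta}}\;r^{\frac{\max\{3\delta-1,0\}}{2+6\delta}}\;(T/\lambda)^{\frac{1+\delta}{1+3\delta}} .
\]

\begin{theorem}\label{thm:known}
Let $L=\log(2dT)$. Explore for $n=\lceil\bar G\rceil$ rounds, form $\T$ by~\eqref{eq:est} and~\eqref{eq:tangent}, and then maximize the upper index of $\textsc{Ridge}(\T,C_2L^5n/T,T)$. On $\mathcal P(r,\lambda)$ this policy has $\E R_T=\tilde O(A+\bar G)$.
\end{theorem}

When $\lambda$ is small, it is cheaper to explore less and to learn the leading part of $N$ while playing. Combining the two options gives the sharp bound.

\begin{theorem}\label{thm:upper}
For all $1\le r\le d$, $0<\lambda\le r^{-1/2}$, $T\ge1$ and $\delta\in(0,1]$, we have $R^*=\tilde O(\Psi)$.
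\end{theorem}

The policy behind Theorem~\ref{thm:upper} comes from a minimax argument, and we make no claim about its running time.

\subsection{TULIP: The Rank $r$ is Unknown}

Algorithm~\ref{alg:tulip} is \underline{T}runcated \underline{U}CB with \underline{L}ow-rank \underline{I}nferred \underline{P}rojections (TULIP). As in~\cite{khl}, it runs in doubling batches and selects a rank by thresholding singular values. Its exploration is too short to detect very small singular values, so it also maintains a coarse estimate of the full matrix. A limited number of \emph{audit} rounds keeps that estimate accurate enough to rule out very bad arms.

\begin{algorithm}[ht]
\caption{TULIP (each batch stops as soon as its $H$ rounds are used)}\label{alg:tulip}
\begin{algorithmic}[1]
\For{$H=1,2,4,\dots$}
\State Set $L=\log(2dH)$, $H'=\lceil Hd^{-(1+3\delta)/2}\rceil$ and $\bar w=C_4L^2d^{1+2\alpha}(H')^{-\alpha}$.
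\State Explore for $n_0=\lceil\bar G(1,1,H)\rceil$ rounds and compute $\hT$ by~\eqref{eq:est}.
\State Let $\hat r=\#\{j:\sigma_j(\hT)>2\epsilon_{n_0}\}$. If $\hat r\ge1$, let $\hat\lambda=\sigma_{\hat r}(\hT)-\epsilon_{n_0}$.
\If{$\hat r\ge1$ and $n_1:=\lceil\bar G(\hat r,\hat\lambda,H)\rceil\le H\bar w$}
\State Explore for $n_1$ new rounds and form $\T$ from them, with rank $\hat r$.
\State Start the \emph{local} estimator $\textsc{Ridge}(\T,C_2L^5n_1/H,H)$.
\EndIf
\State Start the \emph{global} estimator $\textsc{Ridge}(\R^{d\times d},0,H')$.
\For{each remaining round}
\State Call an arm \emph{plausible} if its global upper index is at least the largest global lower index in $\X_t$.
\If{some plausible arm has global width above $\bar w$}
\State (Audit.) Pull the widest plausible arm and update the global estimator.
\Else
\State Pull the plausible arm of largest local upper index and update the local estimator. If there is no local estimator, pull any plausible arm.
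\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

TULIP needs only singular value decompositions, linear solves and the evaluation of indices. For finite arm sets, a round takes time polynomial in $d$ and $|\X_t|$.

\begin{theorem}\label{thm:tulip}
TULIP does not use $r$, $\lambda$ or $T$, and it satisfies both of the following for every $T$.
\begin{enumerate}
\item[(i)] On $\mathcal P(r,\lambda)$, we have $\E R_T=\tilde O(A+\bar G+T_0)$, where $T_0=d^{\frac{1+2\delta}\delta}\lambda^{-\frac{1+3\delta}\delta}$.
\item[(ii)] On every instance, whatever its rank and spectrum, $\E R_T=\tilde O\big(d^{(2+\delta)(\frac12+\alpha)}\,T^{\frac1{1+\delta}}\big)$.
\end{enumerate}
\end{theorem}

The exponent $\frac{1+\delta}{1+2\delta}$ of~\cite{khl} is thus removed without any further structural assumption.

\section{Lower Bounds}\label{sec:lower}

In this section $d$ exceeds an absolute constant.

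\begin{theorem}\label{thm:lower}
For all $2\le r\le d/2$, $0<\lambda\le1/(4\sqrt r)$, $T\ge1$ and $\delta\in(0,1]$,
\[
R^*\gtrsim\Psi/\log(100T).
\]
The bound $\min\{T,A\}/\log(100T)$ holds already for a fixed arm set.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} establish~\eqref{eq:psi}. Several cases of the formula are worth spelling out.
\begin{itemize}
\item \emph{Long horizons, $\delta<1$.} Here $\frac1{1+2\alpha}<1-\alpha$. Once $T$ exceeds a polynomial in $d$ and $1/\lambda$, whose degree depends on $\delta$, we have $\Psi\asymp A$ and TULIP is minimax optimal.
\item \emph{Constant $r$ and $\lambda$.} Here $G_1/T\asymp(F_1/T)^{2/(1+2\alpha)}$, so $\Psi\asymp\min\{T,A+G_1\}$. For $\delta<1$ the regret passes through the orders $T$, $T^{\frac{1+\delta}{1+3\delta}}$ and $T^{\frac1{1+\delta}}$. Since $\min\{T,T_0\}\lesssim G_1$, TULIP is minimax optimal at every horizon.
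\item \emph{Weak signals.} As $\lambda\to0$, we get $\Psi\asymp\min\{T,F_r\}$.
\item \emph{Finite variance.} For $\delta=1$ we get $\Psi\asymp\min\{T,\sqrt{d^3rT}\}$ for every $\lambda$. So a strong signal lowers the order of the regret only when $\delta<1$.
\item \emph{Very heavy tails.} For $\delta<1/3$, the term $G_k$ decreases in $k$, and the maximum in~\eqref{eq:psi} can occur at a rank much smaller than $r$.
\end{itemize}

The second lower bound gives the price of not knowing the rank.

\begin{theorem}\label{thm:price}
Let $R_0>0$, and suppose a policy has $\E R_T\le R_0$ on every instance with $\Theta^*=\frac12e_1e_1^\top$. Then for each $1\le k<d$ there is an instance of rank at most $k+1$ on which
\[
\E R_T\gtrsim\min\big\{T/d^2,\ F_k\,(F_k/R_0)^\delta\big\}\big/\log^2(100T).
\]
\end{theorem}

Let $\delta<1$, let $T$ exceed a large enough power of $d$, and take $R_0=\tilde O(d^{1/2+\alpha}T^{1-\alpha})$, which TULIP achieves. For $k=d-1$ the lower bound is $d^{(2+\delta)(1/2+\alpha)}T^{1-\alpha}$ up to logarithms, so part (ii) of Theorem~\ref{thm:tulip} is optimal given part (i). For $k=1$ it gives a rank-two instance on which the regret exceeds the rank-two minimax value by a factor $d^{\delta/2}$, up to logarithms. Hence no policy attains $\Psi$ for all $r$, $\lambda$ and $T$ at once.

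\section{Conclusions}

We have determined the minimax regret of LowHTR in all of its parameters. With infinite variance, the singular subspaces can be found at a cost that is eventually negligible, and the problem reduces to a linear bandit of dimension about $dr$. This rate is available without knowing the rank, at a worst-case price that we have identified.

\textbf{Limitations:} The lower bound $\min\{F_k,G_k\}$ and Theorem~\ref{thm:price} use arm sets that depend on the history. For a fixed arm set we prove only that $A$ is necessary, and that construction uses history-dependent noise, as~\eqref{eq:model} allows. We therefore make no optimality claim for a fixed arm set with independent noise. The explicit algorithms do not reach $\Psi$ in every regime. We have not optimized logarithmic factors, and we report no experiments.

\begin{thebibliography}{99}\small
\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al, C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
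\bibitem{bcl} S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. IEEE Trans. Inf. Theory, 2013.
\bibitem{bdkp} S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.
\bibitem{cp} E. Cand\`es, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inf. Theory, 2011.
\bibitem{dhk} V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
\bibitem{dvr} S. Dong, B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. NeurIPS, 2018.
\bibitem{fwz} J. Fan, W. Wang, Z. Zhu. A shrinkage principle for heavy-tailed data: High-dimensional robust low-rank matrix recovery. Ann. Statist., 2021.
\bibitem{freedman} D. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.
\bibitem{he} J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.
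\bibitem{huang} B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS, 2021.
\bibitem{jzj} K. Jang, C. Zhang, K.-S. Jun. Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits. ICML, 2024.
\bibitem{jun} K.-S. Jun, R. Willett, S. Wright, R. Nowak. Bilinear bandits with low-rank structure. ICML, 2019.
\bibitem{khl22} Y. Kang, C.-J. Hsieh, T. C. M. Lee. Efficient frameworks for generalized low-rank matrix bandit problems. NeurIPS, 2022.
\bibitem{khl} Y. Kang, C.-J. Hsieh, T. C. M. Lee. Low-rank matrix bandits with heavy-tailed rewards. arXiv:2404.17709, 2024.
\bibitem{lh} T. Lattimore, B. Hao. Bandit phase retrieval. NeurIPS, 2021.
\bibitem{lu} Y. Lu, A. Meisami, A. Tewari. Low-rank generalized linear bandit problems. AISTATS, 2021.
\bibitem{my} A. M. Medina, S. Yang. No-regret algorithms for heavy-tailed linear bandits. ICML, 2016.
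\bibitem{od} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{rvr} D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
\bibitem{shao} H. Shao, X. Yu, I. King, M. Lyu. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. NeurIPS, 2018.
\bibitem{tsj} A. Tajdini, J. Scarlett, K. Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775, 2025.
\bibitem{tal} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IH\'ES, 1995.
\bibitem{tani} N. Tani, F. Futami. Robust and computationally efficient linear contextual bandits under adversarial corruption and heavy-tailed noise. arXiv:2603.15596, 2026.
\bibitem{ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ysz} M. Yu, Q. Sun, W.-X. Zhou. Low-rank matrix recovery under heavy-tailed errors. Bernoulli, 2024.
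\end{thebibliography}

\appendix
\section*{Appendix}

\section{Preliminaries}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] The matrices of rank at most $k$ and unit Frobenius norm have an $\varepsilon$-net of size at most $(9/\varepsilon)^{(2d+1)k}$~\cite{cp}.
\item[(F2)] (Bernstein.) Let $W_1,\dots,W_n$ be adapted, with conditional absolute moments of every order $i\ge2$ at most $i!\,vb^{i-2}$. With probability at least $1-e^{-x}$, the sum of the conditionally centered variables is $\lesssim\sqrt{nvx}+bx$.
\item[(F3)] (Freedman~\cite{freedman}.) Consider a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$. With probability at least $1-e^{-x}$, it never exceeds $\sqrt{2vx}+bx$.
\item[(F4)] Under the uniform law on $\{\pm1\}^m$, a polynomial $f$ of degree $i$ satisfies $\|f\|_p\le p^{i/2}\|f\|_2$ for $p\ge2$~\cite{od}. If a set has measure at least $1/2$, the points at Hamming distance at least $s$ from it have measure at most $2e^{-s^2/m}$~\cite{tal}.
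\item[(F5)] (Fano.) If an event has probability at most $\varepsilon<1$ under the product of the laws of $Y$ and $Z$, then its probability under their joint law is at most $(I(Y;Z)+\log2)/\log(1/\varepsilon)$.
\item[(F6)] (Weyl.) We have $\sigma_{i+j-1}(B+M)\le\sigma_i(B)+\sigma_j(M)$ and $\sigma_{i+j-1}(BM)\le\sigma_i(B)\sigma_j(M)$.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:est}}

Fix $j$, put $k=2^j$ and $\tau=\tau_j$, and let $\fn B=1$. By Assumption~\ref{as:explore}, $\inp B{\Sigma_t^{-1}X_t}$ has conditional sub-Gaussian norm at most $\kappa^2d$. Let $W_t=\clip_\tau(y_t)\inp B{\Sigma_t^{-1}X_t}$. By~\eqref{eq:clip}, its conditional mean is within $O(d\tau^{-\delta})$ of $\inp B{\Theta^*}$, and its conditional absolute moment of order $i\ge2$ is at most $i!\,(Cd)^i\tau^{i-1-\delta}$. Apply (F2) with $x=C'dkL$. With probability at least $1-e^{-x}$,
\[
\inp B{M_j-\Theta^*}\lesssim d\Big(\tau^{-\delta}+\sqrt{\tau^{1-\delta}x/n}+\tau x/n\Big)\lesssim d\,(dkL/n)^\alpha .
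\]
A matrix of rank at most $2k$ is the sum of two orthogonal matrices of rank at most $k$. Hence $\|M\|_{(k)}$ is at most twice the maximum of $\inp BM$ over a $\frac14$-net from (F1). For large $C'$, a union bound over the nets and over $j$ shows that, with probability at least $1-e^{-L}$,
\[
\|M_j-\Theta^*\|_{(2^j)}\le E_j:=C''d\,(2^jdL/n)^\alpha\qquad\text{for all }j\le J .
\]

Let $B_j=M_j-M_{j+1}$, so that $\|B_j\|_{(2^j)}\le3E_j$. For every $i\le J$,
\[
\hT-M_i=\sum_{j<i}[B_j]_{2^j}-\sum_{i\le j<J}\big(B_j-[B_j]_{2^j}\big).
\]
Each term of the first sum has Frobenius norm at most $3E_i$. Each term of the second has operator norm at most $3E_j2^{-j/2}\le3E_i2^{-i/2}$, because $\alpha\le\frac12$. Therefore $\|\hT-\Theta^*\|_{(2^i)}\le(3J+1)E_i$. To finish, use $\|\cdot\|_{(k)}\le\sqrt2\,\|\cdot\|_{(2^i)}$ for $2^i\le k<2^{i+1}$, and $\sigma_k(\cdot)\le\|\cdot\|_{(k)}/\sqrt k$. \qed

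\section{Proof of Lemma~\ref{lem:normal}}

Let $\Delta=\hT-\Theta^*$. Work in the singular bases of $\hT$ and split the indices after the first $r$. Then $\hT=\diag(D_1,D_2)$ and
\[
\Theta^*=\begin{pmatrix}\Theta_{11}&-\Delta_{12}\\-\Delta_{21}&N\end{pmatrix},\qquad\Theta_{11}=D_1-\Delta_{11},\qquad N=D_2-\Delta_{22}.
\]
As a block of $\Theta^*$, the matrix $N$ has rank at most $r$. Fix $j$ and let $s=\sigma_j(\Delta)$.

Suppose first that $s>\lambda/4$. By (F6), $\sigma_j(D_2)=\sigma_{r+j}(\hT)\le s$. Hence $\sigma_{4j-3}(N)\le\sigma_{2j-1}(N)\le2s\le8s^2/\lambda$.

Suppose now that $s\le\lambda/4$. We may assume $r':=r-2j+2\ge1$, since otherwise $\sigma_{4j-3}(N)=0$. Two applications of (F6) give
\[
\sigma_{r'}(\Theta_{11})\ge\sigma_{r-j+1}(D_1)-s\ge\sigma_r(\Theta^*)-2s\ge\lambda/2 .
\]
Let $P$ and $Q$ contain the top $r'$ left and right singular vectors of $\Theta_{11}$. The matrix
\[
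\begin{pmatrix}P^\top\Theta_{11}Q&-P^\top\Delta_{12}\\-\Delta_{21}Q&N\end{pmatrix}
\]
has rank at most $r$, and its upper left block is invertible. Its Schur complement $N-N'$, where $N'=\Delta_{21}Q(P^\top\Theta_{11}Q)^{-1}P^\top\Delta_{12}$, thus has rank at most $r-r'=2j-2$. By (F6),
\[
\sigma_{4j-3}(N)\le\sigma_{2j-1}(N')\le2s^2/\lambda .
\]

On the event of Theorem~\ref{thm:est}, taking $j=\lceil i/4\rceil$ gives $\sigma_i(N)\le32\,\epsilon_n^2\,i^{2\alpha-1}/\lambda$. Since $\sum_{i\le r}1/i\lesssim L$,
\[
\fn{N-[N]_k}\lesssim\frac{\sqrt L\,\epsilon_n^2}\lambda\max_{k<i\le r}i^{2\alpha-\frac12}\lesssim\frac{L^5}{Tn^{2\alpha}}\max_{k<i\le r}G_i^{1+2\alpha},
\]
which implies~\eqref{eq:tail}. \qed

\section{Proof of Theorems~\ref{thm:ridge} and~\ref{thm:known}}

Put $a=m/\sqrt H$ and $u=m^\alpha H^{1/2-\alpha}\ge1$. The choice of $\tau$ gives
\[
\tau^{-\delta}\sqrt H=u,\qquad\tau a=u,\qquad\tau^{1-\delta}m=u^2 .
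\]

\paragraph{Widths.} Hadamard's inequality, in an orthonormal basis adapted to $\T$, gives $\log(\det V_t/\det V_0)\le m\log(1+H)+m$. Since $V_0\succeq I$ and $z\le2\log(1+z)$ on $[0,1]$,
\begin{equation}\label{eq:potential}
\sum_tv_t\|x_t\|_{V_{t-1}^{-1}}^2\le2\sum_t\log\frac{\det V_t}{\det V_{t-1}}\lesssim mL .
\end{equation}
By Cauchy--Schwarz, the rounds with $v_t=1$ contribute $O(\sqrt{mLH})$ to $\sum_t\|x_t\|_{V_{t-1}^{-1}}$. In the other rounds the summand on the left of~\eqref{eq:potential} equals $a\|x_t\|_{V_{t-1}^{-1}}$, so they contribute $O(mL/a)=O(L\sqrt H)$. Multiplying by $\beta$ proves~\eqref{eq:widths}.

\paragraph{Coverage.} Write $\clip_\tau y_t=\inp{x_t}{\Theta^*}+b_t+\xi_t$, where $b_t$ is the conditional bias and $\xi_t$ is conditionally centered. Let $S_t=\sum_{s\le t}v_s\xi_sx_s$. By Cauchy--Schwarz and~\eqref{eq:clip},
\[
\Big\|\sum_{s\le t}v_sb_sx_s\Big\|_{V_t^{-1}}\le\Big(\sum_{s\le t}v_sb_s^2\Big)^{1/2}\le4u .
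\]
Also $\|V_0\Theta^*\|_{V_t^{-1}}\le\|\Theta^*\|_{V_0}\le1+\zeta\sqrt{H/m}$. Hence
\[
\|\hat\theta_t-\Theta^*\|_{V_t}\le\|S_t\|_{V_t^{-1}}+5u+\zeta\sqrt{H/m}.
\]
It remains to show that $Z_t:=\|S_t\|^2_{V_t^{-1}}\le b^2$ for all $t$, where $b=CLu$ and $C\ge2$ is a large constant. We use the recursion of~\cite{dhk}. With $h_t=v_t\|x_t\|_{V_t^{-1}}$,
\[
Z_t\le Z_{t-1}+Y_t,\qquad Y_t=2\xi_tv_t\,x_t^\top V_t^{-1}S_{t-1}+\xi_t^2h_t^2 .
\]
We have $|\xi_t|h_t\le2\tau a=2u$. By~\eqref{eq:clip} and~\eqref{eq:potential}, $\sum_th_t^2\,\E(\xi_t^2\mid\F_t)\lesssim Lu^2$. If $Z_{t-1}\le b^2$, then $|Y_t|\le3b|\xi_t|h_t$.

Thus the variables $Y_t\mathbf 1\{Z_{t-1}\le b^2\}$ are bounded by $6bu$. Their conditional means sum to $O(Lu^2)$, and their conditional variances sum to $O(b^2Lu^2)$. By (F3), with probability at least $1-e^{-L}$ all their partial sums are $O(Lu^2+Lbu)$, which is at most $b^2$ for large $C$. Induction on $t$ then gives $Z_t\le b^2$. On this event an optimistic arm has regret at most twice its width. This proves Theorem~\ref{thm:ridge}.

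\paragraph{The two-stage policy.} If $n\ge T$, Theorem~\ref{thm:known} is trivial. Otherwise exploration costs at most $2n$, and~\eqref{eq:tail} with $k=0$ gives $\fn{P_\perp\Theta^*}\le\zeta:=C_2L^5n/T$. By Theorem~\ref{thm:ridge} with $m\le2dr$, the second stage costs $\tilde O(A+n)$. The two failure events add $O(1)$ to the expected regret. \qed

\section{Proof of Theorem~\ref{thm:upper}}

We use the information-theoretic analysis of Thompson sampling~\cite{rvr,dvr} together with minimax duality, as in~\cite{bdkp}. The point is to charge the tangent and normal parts of $\Theta^*$ separately, so that the ambient dimension multiplies only the entropy of the normal part.

\begin{lemma}\label{lem:mean}
If two laws $P,Q$ on $\R$ have absolute moments of order $1+\delta$ at most $4$, then their means differ by at most $12\KL(P\|Q)^\alpha$.
\end{lemma}
\begin{proof}
Let $h^2=\int(\sqrt{dP}-\sqrt{dQ})^2\le\KL(P\|Q)$. Clip at $\tau$ and apply Cauchy--Schwarz with the bounds in~\eqref{eq:clip}. The means differ by at most $8\tau^{-\delta}+4h\tau^{(1-\delta)/2}$. Take $\tau=h^{-2/(1+\delta)}$.
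\end{proof}

\begin{lemma}\label{lem:decouple}
Let $X,Y$ be bounded random vectors with $\|X\|\le1$, and with $Y$ always within distance $\rho$ of a fixed subspace of dimension $m\ge1$. If $X'$ has the law of $X$ and is independent of $Y$, then $\E\inp XY\le(2m\,\E\inp{X'}Y^2)^{1/2}+\sqrt2\rho$.
\end{lemma}
\begin{proof}
Let $P$ be the projection onto the subspace and $\Sigma=\E XX^\top$. For $0<\varepsilon<1/m$, put $Q=\Sigma+\varepsilon P+(I-P)/m$ and $Q'=\Sigma+I/m$. The matrix $Q'-Q$ is positive semidefinite of rank $m$, and $\Sigma\preceq Q$. Hence
\[
\tr(Q^{-1}\Sigma)\le\tr(Q'^{-1}\Sigma)+\tr\big(Q'^{-1}(Q'-Q)\big)\le m+m .
\]
By Cauchy--Schwarz, $\E\inp XY\le(2m\,\E\|Y\|_Q^2)^{1/2}$. Now let $\varepsilon\to0$.
\end{proof}

\begin{lemma}\label{lem:hybrid}
Fix a subspace $\T$ of dimension $m\ge1$, an integer $k\ge0$ and $\zeta\ge0$, and set $F_0=0$. Consider the instances with $\fn{\Theta^*-S-W}\le\zeta$ for some $S\in\T$ and some $W$ of rank at most $k$, both of norm at most one. Some policy has $\E R_T=\tilde O(m^{1/2+\alpha}T^{1-\alpha}+F_k+\zeta T)$ on all of them.
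\end{lemma}
\begin{proof}
\emph{Reduction to a prior.} Partition the unit ball into finitely many cells of diameter at most $1/T$, and fix a representative in each. We restrict the agent as follows. It sees only which cells meet $\X_t$. It selects the representative $x_t$ of one of them, and an arm in that cell is played by a fixed rule. It sees only $\tilde y_t$, the reward clipped at $(4T)^{1/\delta}$ and rounded toward zero to a multiple of $1/T$. Then $|\tilde y_t|\le|y_t|$, and the conditional mean of $\tilde y_t$ is within $3/T$ of $\inp{x_t}{\Theta^*}$.

The restricted agent has finitely many deterministic policies. By the minimax theorem, it suffices to bound the Bayesian regret for each finitely supported prior on instances.

For each instance, round $S$ to a $1/T$-net of the unit ball of $\T$. Round $W$ likewise, using (F1) and a grid for its norm. Under the prior, $S$ and $W$ then have entropies $O(m\log2T)$ and $O(dk\log2T)$, and $\fn{\Theta^*-S-W}\le\zeta':=\zeta+2/T$.

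\emph{One round.} Condition on all that the agent has seen, including the current cells. Let $x^*$ be the available representative that maximizes $\inp\cdot{S+W}$. The agent draws $x_t$ independently from the conditional law of $x^*$. Put
\[
\bar\Theta_0=\E\,\Theta^*,\qquad\bar\Theta_1=\E(\Theta^*\mid W),\qquad\bar\Theta_2=\E(\Theta^*\mid W,S).
\]
Since $x^*$ is a function of $(W,S)$, the expected regret of the round is at most
\[
\E\inp{x^*}{\bar\Theta_1-\bar\Theta_0}+\E\inp{x^*}{\bar\Theta_2-\bar\Theta_1}+O(\zeta').
\]
Apply Lemma~\ref{lem:decouple} to the first term with the whole space $\R^{d^2}$. Apply it to the second term with $\T$, noting that $\bar\Theta_2-\bar\Theta_1$ is within $2\zeta'$ of $\T$.

Up to an error of $6/T$, the quantity $\inp{x_t}{\bar\Theta_1-\bar\Theta_0}$ is the difference between the means of $\tilde y_t$ given $(x_t,W)$ and given $x_t$. Similarly, $\inp{x_t}{\bar\Theta_2-\bar\Theta_1}$ compares the means given $(x_t,W,S)$ and given $(x_t,W)$. By Lemma~\ref{lem:mean} and Jensen's inequality, which applies because $2\alpha\le1$, the expected regret of the round is
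\[
\lesssim d\big(I(W;\tilde y_t\mid x_t)^\alpha+1/T\big)+\sqrt m\,\big(I(S;\tilde y_t\mid x_t,W)^\alpha+1/T\big)+\zeta' .
\]
For $k=0$ the first term is absent, since $\bar\Theta_1=\bar\Theta_0$.

\emph{Summation.} By the chain rule, the expected sums over $t$ of the two informations are at most the entropies of $W$ and $S$, respectively. Concavity of $z\mapsto z^\alpha$ completes the proof.
\end{proof}

To prove the theorem, let $M=\max_{1\le i\le r}\min\{F_i,G_i\}$. Let $k\in\{0,\dots,r\}$ be the largest index with $F_k\le M$. Then $G_i\le M$ for all $i>k$. Since $R_T\le2T$, we may assume that $n:=\lceil M\rceil<T$.

Explore for $n$ rounds with $L=\log(2dT)$ and form $\T$. Let $S$ be the projection of $\Theta^*$ onto $\T$, and let $W=\widehat U_\perp[N]_k\widehat V_\perp^\top$. By~\eqref{eq:tail}, or trivially if $k=r$, we have $\fn{\Theta^*-S-W}\le C_2L^5n/T$ with probability at least $1-1/T$. Use the policy of Lemma~\ref{lem:hybrid} in the remaining rounds. The total expected regret is $\tilde O(n+A+F_k)=\tilde O(A+M)$. \qed

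\section{Proof of Theorem~\ref{thm:tulip}}

Fix a batch of length $H$, and evaluate $A,F_k,\bar G$ at horizon $H$. We apply Theorems~\ref{thm:est} and~\ref{thm:ridge} at most twice each. Each application fails with probability at most $1/H$, so failures add $O(1)$ to the expected regret of the batch. We ignore them below.

\paragraph{Audits.} By~\eqref{eq:widths}, the widths of up to $H'$ audited arms sum to at most $H'\bar w$. Each of these widths exceeds $\bar w$, so there are fewer than $H'$ audits, and the global indices are valid throughout the batch. An optimal arm is therefore always plausible, and every plausible arm has regret at most four times the largest plausible width. So the audits cost at most $4H'\bar w$ in total, and every other round after exploration costs at most $4\bar w$. Since $(1-\alpha)(1+3\delta)/2=\frac12+\alpha$,
\[
H'\bar w=\tilde O\big(d^{\frac12+\alpha}H^{1-\alpha}+d^2\big),\qquad H\bar w=\tilde O\big(d^{(2+\delta)(\frac12+\alpha)}H^{1-\alpha}\big).
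\]

\paragraph{Part (ii).} We have $\bar G(1,1,H)=H(F_1/H)^{2/(1+2\alpha)}$, so $\min\{H,n_0\}\lesssim F_1$. Also $F_1\le H\bar w$, because $H'\le H$. The second exploration takes place only if $n_1\le H\bar w$. Hence the batch costs $O(H\bar w)$. Summing over batches gives (ii).

\paragraph{Part (i).} The choice of $n_0$ gives $\epsilon_{n_0}^2\lesssim L^4(d^{2+2\alpha}H^{-2\alpha})^{1/(1+2\alpha)}$. The batches with $\epsilon_{n_0}\ge\lambda/4$ therefore have total length $\tilde O(d^{q+1}\lambda^{-q-2})=\tilde O(T_0)$.

In any other batch $\opn{\hT-\Theta^*}\le\epsilon_{n_0}<\lambda/4$, so $\hat r=r$ and $\lambda/2\le\hat\lambda\le\sigma_r(\Theta^*)$. In particular $n_1\lesssim\bar G$. If $n_1>H\bar w$, the batch costs $O(H\bar w)=O(\bar G)$ by the previous paragraph.

Otherwise, \eqref{eq:tail} with $\hat\lambda$ in place of $\lambda$ verifies the hypothesis of Theorem~\ref{thm:ridge} for the local estimator. Since an optimal arm is plausible, each round in which this estimator is used costs at most twice the local width. By~\eqref{eq:widths}, these rounds cost $\tilde O(A+n_1)$. Adding the explorations and the audits, the batch costs $\tilde O(A+\bar G+d^2)$. Summing over batches and using $d^2\le T_0$ gives (i). \qed

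\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $p=\log(100T)$. Below, $c>0$ is a sufficiently small absolute constant, and implied constants do not depend on it.

\subsection{Hiding the mean in rare rewards}

A \emph{scheme} consists of a prior on a variable $\omega$, a map $\omega\mapsto\Theta(\omega)$, and a rule that assigns a finite arm set to each history. The rule also assigns to each arm a center $\mu_0(X)$ and a scale $\gamma(X)\in[0,\frac14]$. Put
\[
\pi(X)=(4\gamma(X))^q,\qquad a=\frac{\inp X{\Theta(\omega)}-\mu_0(X)}{\gamma(X)} .
\]
In the \emph{ideal game}, the reward equals $\mu_0$ with probability $1-\pi$. With probability $\pi$ there is a \emph{spike}, and the reward is $\mu_0+\gamma z/\pi$ with $z\sim\mathcal N(a,1)$. The mean reward is then $\inp X{\Theta(\omega)}$.

Let $\nu_t$ be the posterior of $\omega$ before round $t$. Bayes' formula defines it for every history, independently of the policy. We require that every available arm satisfy
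\begin{equation}\label{eq:valid}
\big\|\inp X{\Theta(\cdot)}-\mu_0(X)\big\|_{L^p(\nu_t)}\le\gamma(X)/e .
\end{equation}
We use $\gamma(X)=0$ only for an arm whose mean is always $\mu_0(X)$, and then set $a=0$.

\begin{lemma}\label{lem:hide}
Fix a scheme and a policy.
\begin{enumerate}
\item[(a)] In the ideal game, the mutual information $I$ between $\omega$ and the history is at most $\E\sum_t\pi(X_t)$.
\item[(b)] Let $\mathcal C$ be a set of matrices. Suppose that for each $t$, with probability at least $0.9$ in the ideal game, $\Theta(\omega)\in\mathcal C$ and round $t$ has regret at least $g$. Then $\E R_T\ge gT/2$ for some parameter in $\mathcal C$, the same rule for arm sets, and some noise satisfying~\eqref{eq:model}.
\end{enumerate}
\end{lemma}
\begin{proof}
The divergence of the reward law from the law with $a=0$ is $\pi a^2/2$. By~\eqref{eq:valid}, the posterior mean of $a^2$ is at most one. The chain rule gives (a).

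For (b), define the \emph{real game} by one change: when the pulled arm has $|a|>1$, the reward is noiseless. When $|a|\le1$, the noise has $L^{1+\delta}$ norm at most $\gamma+\gamma\pi^{-\alpha}\sqrt2\le(1+\sqrt2)/4<1$. So the real game satisfies~\eqref{eq:model} for each fixed $\omega$.

Couple the two games until an arm with $|a|>1$ is pulled. By~\eqref{eq:valid} and Markov's inequality, this happens with probability at most $Te^{-p}=0.01$. Regret is nonnegative, so in the real game $\E(R_T\mathbf 1\{\Theta(\omega)\in\mathcal C\})\ge0.89\,gT$. Some value of $\omega$ therefore has the required property.
\end{proof}

Put $d'=d-r$, and split matrices into blocks after the first $r$ rows and columns. Let $D_0=\diag(\frac12,\lambda,\dots,\lambda)\in\R^{r\times r}$ and $\Theta_0=\diag(D_0,0)$, so that $\fn{\Theta_0}^2\le5/16$. All our parameters have upper left block $D_0$.

The \emph{base arm} $e_1e_1^\top/\sqrt2$ is always available. Its mean is $b_0=1/(2\sqrt2)$, and its scale is zero. The \emph{explorers} are the arms $\Xi/(10d)$ with $\Xi\in\{\pm1\}^{d\times d}$. When $\fn\Theta\le1$, an explorer has mean at most $1/10$ and hence regret at least $1/4$.

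The uniform law on any set containing $99\%$ of the explorers satisfies Assumption~\ref{as:explore}. Indeed, the conditioning changes sub-Gaussian norms by a constant factor. For $\fn B=1$, the removed set contributes at most $(0.01\,\E\inp B\Xi^4)^{1/2}\le\sqrt{0.03}$ to $\E\inp B\Xi^2=1$.

\subsection{The term $A$}

Let $m=d'r$ and $\rho=(c/p)\min\{1,A/T\}$. Let $\omega=U\in\R^{d'\times r}$ have independent standard Gaussian entries. Regard $d'\times r$ matrices as placed in the lower left block, and set $\Theta(U)=\Theta_0+\rho U/\sqrt m$. This matrix has rank $r$ and $\sigma_r\ge\lambda$. Its norm is at most one with probability at least $0.99$.

The arm set is fixed. It consists of the base arm, all explorers, and the arms
\[
X(B)=(e_1e_1^\top+B/\sqrt m)/\sqrt2,\qquad B\in\{\pm1\}^{d'\times r}.
\]
Let $\mu_0(X)$ be the posterior mean reward. Give all arms other than the base arm the scale $\gamma=e\sqrt p\,\rho/\sqrt m\le\frac14$. Spikes are affine in $U$ with Gaussian errors, so $\nu_t$ is Gaussian with covariance at most the identity, and~\eqref{eq:valid} holds. Since $A\le2m^{1/2+\alpha}T^{1-\alpha}$, we have $4\gamma\le8ec\,(m/T)^\alpha$. Lemma~\ref{lem:hide}(a) gives $I\le8ec\,m$.

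The mean of $X(B)$ is $b_0+\rho\inp BU/(\sqrt2m)$. With probability at least $0.99$ we have $\max_B\inp BU=\sum_{ij}|U_{ij}|\ge m/2$. For a fixed $B$, the event $\inp BU>m/4$ has prior probability at most $e^{-m/32}$. By (F5), the probability that round $t$ pulls an arm $X(B)$ with $\inp BU>m/4$ is at most $0.01$. Lemma~\ref{lem:hide}(b) now applies with $g=\rho/(4\sqrt2)$, and gives $R^*\gtrsim T\rho=c\min\{T,A\}/p$.

\subsection{The term $\min\{F_k,G_k\}$}\label{app:normal}

Replacing $k=r$ by $r-1$ changes $F_k$ and $G_k$ by constant factors, so we may assume $k\le r-1$. Let
\[
\rho=\frac cp\,\min\{1,\ F_k/T,\ G_k/T\}.
\]

\paragraph{The prior.} For a pair $\omega=(U,V)$ of $d'\times k$ sign matrices, let $\Phi(\omega)=UV^\top/(d'\sqrt k)$, placed in the lower right block. Let $\Omega$ be the set of pairs with
\[
\opn U\le K\sqrt{d'},\qquad\opn V\le K\sqrt{d'},\qquad\fn{\Phi(\omega)}\ge1/2 .
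\]
For a large absolute constant $K$, the set $\Omega$ has uniform measure at least $0.98$. For the first two conditions this is the standard bound on sub-Gaussian matrices~\cite{ver}. The third follows from Chebyshev's inequality, as $\fn\Phi^2$ has mean $1$ and variance at most $2/d'^2$. The prior is uniform on $\Omega$. On this set $\fn\Phi\le K$.

Let $J\in\R^{k\times r}$ select the coordinates $2,\dots,k+1$. Define $\chi>0$ by $\lambda\chi^2=\rho/(d'\sqrt k)$, and set
\[
\Theta(\omega)=\begin{pmatrix}I\\\chi UJ\end{pmatrix}D_0\begin{pmatrix}I&\chi J^\top V^\top\end{pmatrix}.
\]
Both outer factors have all singular values at least one, so $\Theta(\omega)$ has rank $r$ and $\sigma_r\ge\lambda$. Its lower right block is $\rho\,\Phi(\omega)$, and
\[
\fn{\Theta(\omega)-\Theta_0}^2\le s^2:=2\lambda\rho\sqrt k+K^2\rho^2\lesssim c/p .
\]
In particular $\fn{\Theta(\omega)}\le1$.

\paragraph{The arm sets.} The \emph{candidates} are the arms $X(\omega')=(e_1e_1^\top+\Phi(\omega')/K)/\sqrt2$ with $\omega'\in\Omega$. Every arm has center $\mu_0(X)=\inp X{\Theta_0}$. Write $f_X(\omega)=\inp X{\Theta(\omega)-\Theta_0}$. In round $t$ we withdraw the arms that are correlated with the posterior. That is, we keep only the base arm and
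\begin{align*}
\text{candidates with }\ &\|f_X\|_{L^p(\nu_t)}\le ep\rho/d'\ \text{ and }\ \|f_X\|_{L^2(\nu_t)}\le10\rho/d',\\
\text{explorers with }\ &\|f_X\|_{L^p(\nu_t)}\le e\sqrt p\,s/d .
\end{align*}
Then~\eqref{eq:valid} holds with the scales $\gamma_1=e^2p\rho/d'$ for candidates and $\gamma_2=e^2\sqrt p\,s/d$ for explorers. Both are at most $\frac14$.

Few arms are withdrawn. For a fixed $M$ and $\omega'$ uniform on the whole cube, $\inp{\Phi(\omega')}M$ is a polynomial of degree two with $L^2$ norm at most $\fn M/d'$. By (F4), for each $\omega\in\Omega$, the function $\omega'\mapsto f_{X(\omega')}(\omega)$ has $L^2$ norm at most $\rho/d'$ and $L^p$ norm at most $p\rho/d'$. For a uniform explorer the corresponding $L^p$ norm is at most $\sqrt p\,s/d$. By Fubini's theorem and Markov's inequality, each of the three conditions removes uniform measure at most $0.01$. So Assumption~\ref{as:explore} holds after every history, and the set $\mathcal S_t$ of retained pairs $\omega'$ has uniform measure at least $1/2$.

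\paragraph{Limiting exploration.} We may assume that the policy pulls at most $T\rho$ explorers. To see this, modify it to switch permanently to the base arm when it is about to exceed this number. The base arm has regret at most $K\rho$ per round. Whenever the switch occurs, the original policy has regret at least $T\rho/4$. So on every path the modification multiplies the regret by at most $1+4K$.

\paragraph{Information.} By the choice of $\rho$, we have $\gamma_1\lesssim c\,(dk/T)^\alpha$. Moreover $\gamma_2^2\lesssim p\lambda\rho\sqrt k/d^2+\gamma_1^2$, and
\[
(T\rho)^{2\alpha}\,\frac{p\lambda\rho\sqrt k}{d^2}=p\Big(\frac{T\rho}{G_k}\Big)^{1+2\alpha}(dk)^{2\alpha}\le c\,(dk)^{2\alpha}.
\]
Since $q\ge2$ and $c$ is small, Lemma~\ref{lem:hide}(a) gives
\begin{equation}\label{eq:info}
I\le T(4\gamma_1)^q+T\rho\,(4\gamma_2)^q\lesssim c\,dk .
\end{equation}

\paragraph{A good arm remains available.} Let $\vartheta=(16K)^{-2}$. If $\omega,\omega'\in\Omega$ differ in at most $\vartheta d'k$ entries, then $\fn{\Phi(\omega)-\Phi(\omega')}\le4K\sqrt\vartheta=\frac14$. As $\fn{\Phi(\omega)}\ge\frac12$, it follows that
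\begin{equation}\label{eq:overlap}
\inp{\Phi(\omega')}{\Phi(\omega)}\ge1/8 .
\end{equation}
By (F4), the pairs $\omega$ that have no such $\omega'$ in $\mathcal S_t$ have prior probability at most $3e^{-\vartheta^2d'k/2}$, whatever the history. By (F5) and~\eqref{eq:info}, the true $\omega$ is among them with probability at most $0.01$. So with probability at least $0.99$, some available arm has mean at least $b_0+\rho/(8\sqrt2K)$.

On the other hand, by the $L^2$ condition and Chebyshev's inequality, the pulled arm has mean at most $b_0+100\rho/d'$ with probability at least $0.99$. For large $d$, Lemma~\ref{lem:hide}(b) applies with $g\asymp\rho$ and gives $R^*\gtrsim T\rho=c\min\{T,F_k,G_k\}/p$. Taking the largest of the bounds obtained proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:price}}

We modify the construction of Appendix~\ref{app:normal}. Take $r=1$, $d'=d-1$ and $\Theta_0=\frac12e_1e_1^\top$. Keep the definitions of $\Phi$, $\Omega$ and the prior, whose properties hold for every $k\le d'$. Set
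\[
\Theta(\omega)=\Theta_0+\rho\,\Phi(\omega),\qquad\rho=\frac c{p^2}\min\Big\{\frac1{d^2},\ \frac{F_k^{1+\delta}}{R_0^\delta\,T}\Big\},\qquad s=K\rho .
\]
The rank of $\Theta(\omega)$ is at most $k+1$. Let $P_t$ be the projection orthogonal to the posterior mean of $\Phi(\omega)$. The candidates are now
\[
X_t(\omega')=\frac1{\sqrt2}\Big(\big(1-\tfrac\rho{16K}\big)e_1e_1^\top+\frac{P_t\Phi(\omega')}K\Big).
\]
Use the same centers, scales and withdrawal rules as before, and also withdraw $\omega'$ if $\fn{\Phi(\omega')-P_t\Phi(\omega')}>10/d'$. The earlier moment bounds still hold, because $P_t$ is a self-adjoint contraction. The new rule removes measure at most $0.01$, because $I-P_t$ has rank at most one. For large $d$, a retained $\omega'$ that satisfies~\eqref{eq:overlap} has $\inp{P_t\Phi(\omega')}{\Phi(\omega)}\ge1/16$, so its arm has mean at least $b_0+\rho/(32\sqrt2K)$.

\paragraph{A rank-one instance that imitates the ideal game.} Consider the parameter $\Theta_0$ with the same rule for arm sets, where $\nu_t$ is computed from the history by Bayes' formula for the ideal game. When a candidate is pulled, draw a fresh $\omega\sim\nu_t$ and return the ideal reward for it. For any other arm, return $\mu_0(X)$.

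Because of $P_t$, a candidate's reward has conditional mean exactly $\inp X{\Theta_0}$. Its noise has $L^{1+\delta}$ norm at most $\sqrt2/4$. So this is an instance, and the policy has expected regret at most $R_0$ on it. Its history can be coupled with that of the ideal game until the first spike on an explorer.

In this instance a candidate has regret $\rho/(32\sqrt2K)$ and an explorer has regret at least $\frac14$. By Markov's inequality, with probability at least $0.99$ the policy pulls at most $CR_0/\rho$ candidates and at most $CR_0$ explorers, for an absolute constant $C$. Let the \emph{stopped policy} switch permanently to the base arm when it is about to exceed either budget.

\paragraph{Conclusion.} All spike probabilities are at most $\bar\pi=(C'p\rho/d)^q$, with $C'\ge1$ absolute. Using $F_k^q=d^q\,dk\,T^{q-1}$, $\delta(q-1)=1$ and $q\le2(q-1)$, we obtain
\[
\frac{R_0}\rho\,\bar\pi\le(C'p)^q\Big(\frac c{p^2}\Big)^{q-1}dk\le C'^2c\,dk,\qquad\text{and so}\qquad R_0\bar\pi\le C'^2c^2 .
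\]
By the second bound, the stopped policy sees a spike on an explorer with probability at most $0.01$. The coupling then shows that, in the ideal game, the stopped and original policies agree with probability at least $0.98$.

By the first bound and Lemma~\ref{lem:hide}(a), the stopped policy satisfies $I\lesssim c\,dk$. As in Appendix~\ref{app:normal}, each of its rounds has regret $\gtrsim\rho$ with probability at least $0.98$. The same holds for the original policy with probability at least $0.96$. Lemma~\ref{lem:hide}(b) yields an instance of rank at most $k+1$ with $\E R_T\gtrsim T\rho$. \qed

\end{document}
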